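# The Krasnoselski-Mann iteration in superreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(x_n)$ be the Krasnoselski iteration of a nonexpansive selfmapping $f$ of a bounded convex set in a Banach space $X$. Baillon and Bruck showed that $\|x_n-f(x_n)\|=O(1/\sqrt n)$, and this order is attained in $\ell_1$. We ask whether the iteration profits from an equivalent uniformly convex norm on $X$, for which $f$ need not be nonexpansive.

On average it does. If $X$ is superreflexive, then $\sqrt n\,\|x_n-f(x_n)\|$ tends to zero in logarithmic mean, so the Baillon-Bruck order is never attained. The convergence is uniform in $f$, in the starting point and in all sets of a given diameter, and this uniform statement characterizes superreflexivity. The corresponding result holds for all Krasnoselski-Mann iterations with $\sum\lambda_k(1-\lambda_k)=\infty$. The uniform bound is shown to exist but is not computed.

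The mean cannot be omitted. For every $\varepsilon>0$ we construct a norm on $\ell_2$ which is $(1+\varepsilon)$-equivalent to the usual one, and a nonexpansive mapping with a fixed point, such that $\limsup\sqrt n\,\|x_n-f(x_n)\|>0$.

## 1 General introduction

Let $C$ be a non-empty convex subset of a real Banach space $(X,\|\cdot\|)$ and let $f:C\to C$ be nonexpansive. For $x_0\in C$ and $\lambda_k\in[0,1]$, the Krasnoselski-Mann iteration is
$$x_{k+1}:=(1-\lambda_k)x_k+\lambda_kf(x_k).$$
The case $\lambda_k=\frac12$ is the Krasnoselski iteration. We write $d(C)$ for the diameter of $C$ and put
$$a_n:=\|x_n-f(x_n)\|,\qquad \Lambda_n:=\sum_{k<n}\lambda_k,\qquad \tau_n:=\sum_{k<n}\lambda_k(1-\lambda_k).$$

In [13], Kohlenbach obtains uniform bounds on $a_n$ in two settings. In the first, the norm is uniformly convex and the bound is expressed through its modulus. In the second, the norm is arbitrary and no geometry of $X$ enters at all.

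Between these settings lie the superreflexive spaces, which become uniformly convex after a change of norm. That change in general destroys the nonexpansivity of $f$, so the first method does not apply. This suggests the following question.

*Does the iteration behave better in a superreflexive space, with an arbitrary norm, than it does in a general Banach space?*

For the Krasnoselski iteration in bounded sets, the answer has three parts.

1) If $X$ is superreflexive, then $\sum_{n\le N}a_n^2=o(\ln N)$, uniformly over all sets of diameter at most $1$, all $f$ and all $x_0$. In particular $\liminf\sqrt n\,a_n=0$. Theorem 4.3 gives the version for general $(\lambda_k)$ with $\tau_n\to\infty$.

2) If $X$ is not superreflexive, this uniform statement fails in $X$ (theorem 4.5).

3) The stronger conclusion $\lim\sqrt n\,a_n=0$ fails for suitable norms on $\ell_2$ which are arbitrarily close to the Hilbert norm (theorem 5.1).

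## 2 Earlier work on the rate of asymptotic regularity

For bounded $C$, Ishikawa [12] proved $a_n\to0$ under mild conditions on $(\lambda_k)$, and [13] gave a rate which depends on $C$ only through $d(C)$. The best general estimate is
$$(*)\qquad a_n\le\frac{d(C)}{\sqrt{\pi\tau_n}}.$$
It is due to Baillon and Bruck [1] for constant $\lambda_k$ and to Cominetti, Soto and Vaisman [6] in general. Bravo and Cominetti [4] showed that the constant is optimal. For the shift on the simplex of $\ell_1$, the Krasnoselski iteration has $a_n$ of exact order $1/\sqrt n$ (see [6], section 2.4). Note that $(*)$ gives $\sum_{n\le N}a_n^2=O(\ln N)$ for $\lambda_k=\frac12$.

In Hilbert space one has $\sum\lambda_k(1-\lambda_k)a_k^2<\infty$ (see e.g. [6], proposition 11), and hence $\sqrt{\tau_n}\,a_n\to0$ when $\tau_n\to\infty$. The underlying argument goes back to Krasnoselski and Groetsch [10] and is the one analysed in section 3 of [13]. It measures the decrease of the distance to a fixed point in one step. It therefore needs convexity of the very norm for which $f$ is nonexpansive.

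For linear operators, isomorphic properties of the space are known to matter. A linear contraction of a reflexive space has $\sqrt n\,a_n\to0$ (remark 5.2). Quantitative inequalities for linear diffusion semigroups with values in superreflexive spaces are due to Hytönen and Naor [11] and Xu [15]. Part 3) above is thus a nonlinear phenomenon.

We use several ideas from elsewhere.

- The probabilistic recursion in section 3 is that of [6]. There it bounds distances between iterates. We use it to construct a new point which is close to many iterates at once.
- The selection of elements of least norm in section 4 is modelled on G. Birkhoff's proof of the mean ergodic theorem [2]. A well-known earlier use of superreflexivity for nonlinear mappings and arbitrary norms is Maurey's fixed point theorem for isometries (see [7]).
- Part 2) is a short consequence of a theorem of Brunel and Sucheston [5].
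- The example in section 5 contains a Krasnoselski iteration in Hilbert space which does not converge strongly. The first such iteration was found, by a different construction, by Genel and Lindenstrauss [9].

## 3 Estimates on the Krasnoselski-Mann iteration in arbitrary Banach spaces

In this section $X$ is an arbitrary Banach space and $C$ is closed and convex with $d(C)\le1$. By $(y_n)$ we denote the iteration with the same $f$ and $(\lambda_k)$, started at $y_0\in C$.

**Lemma 3.1 ([3]; [13], lemma 4.1)** *The sequences $(a_n)$ and $(\|x_n-y_n\|)$ are nonincreasing.*

In particular, if $\|y_0-f(y_0)\|\le\theta$, then $\|y_n-y_m\|\le\theta(\Lambda_n-\Lambda_m)$ for $m\le n$.

**Definition 3.2** *For $\theta>0$ let*
$$\rho(n,\theta):=\inf\{\|x_n-y\|:\ y\in C,\ \|y-f(y)\|\le\theta\}.$$

Such points $y$ exist ([13], lemma 3.7), so $\rho\le1$. Clearly $\rho$ is nonincreasing in $\theta$. By lemma 3.1 it is also nonincreasing in $n$.

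Let $\xi_0,\xi_1,\dots$ be independent $\{0,1\}$-valued random variables with $\mathbb P(\xi_j=1)=\lambda_j$. For $n\ge0$ put
$$\varphi(n):=\max\{j<n:\xi_j=1\},\qquad\text{where }\max\emptyset:=-1.$$
The random function $\varphi$ is nondecreasing and $\varphi(n)<n$. Define
$$c_{-1,-1}:=0,\qquad c_{-1,n}:=1\quad(n\ge0),\qquad c_{mn}:=\mathbb E\,c_{\varphi(m),\varphi(n)}\quad(0\le m\le n).$$
Then $c_{nn}=0$. Moreover, $\varphi(m)\ne\varphi(n)$ holds exactly when $\varphi(n)\ge m$, and for $j<m\le k$ the events $\varphi(m)=j$ and $\varphi(n)=k$ are independent. So this is the recursion (R) of [6], whose $\alpha_k$ is our $\lambda_{k-1}$.

**Theorem 3.3 ([6], inequality (6) and proposition 4)**

1) $c_{n,n+1}\le\lambda_n/\sqrt{\pi\tau_n}$ *whenever $\tau_n>0$.*

2) *For $m\le n$ one has $c_{mn}\le\mathbb P(S_n>S'_m)$. Here $S_n:=\sum_{j<n}\xi_j$, and $S'_m$ is an independent copy of $S_m$.*

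The variable $S_n-S_m'$ has mean $\Lambda_n-\Lambda_m$ and variance $\tau_n+\tau_m$, and its centred summands are bounded by $1$. Let $\mathcal N$ be the standard normal distribution function. The Berry-Esseen inequality and 2) give, for $\tau_m>0$,
$$(+)\qquad 1-c_{mn}\ge\mathcal N\Big(-\frac{\Lambda_n-\Lambda_m}{\sqrt{\tau_m}}\Big)-\frac1{\sqrt{\tau_m}}.$$

The next lemma says that one can leave $y_m$ in a direction which leads, essentially at full speed, towards all of $x_m,\dots,x_n$ simultaneously.

**Lemma 3.4** *Let $\|x_0-y_0\|\le r$ and $\|y_0-f(y_0)\|\le\theta$. For $0\le m\le n$ there is a point $z_{mn}\in C$ such that*
$$\|z_{mn}-y_m\|\le(1-c_{mn})\,r,\qquad \|z_{mn}-x_i\|\le c_{mn}\,r+\theta(\Lambda_i-\Lambda_m)\quad(m\le i\le n).$$

**Proof:** Put $X_j:=f(x_j)$ and $Y_j:=f(y_j)$ for $j\ge0$. Put also $X_{-1}:=x_0$, $Y_{-1}:=y_0$ and $\Lambda_{-1}:=-1$. Conditioning on $\xi_{n-1}$, induction on $n$ shows
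$$(1)\qquad x_n=\mathbb E\,X_{\varphi(n)},\qquad y_n=\mathbb E\,Y_{\varphi(n)},\qquad \Lambda_n-1=\mathbb E\,\Lambda_{\varphi(n)}.$$
Let $Z_{-1,-1}:=x_0$, and $Z_{-1,n}:=y_0$ for $n\ge0$. By recursion on $n$ define
$$z_{mn}:=\mathbb E\,Z_{\varphi(m),\varphi(n)},\qquad Z_{mn}:=f(z_{mn})\qquad(0\le m\le n).$$
The expectation is a finite convex combination, so $z_{mn}\in C$. Together with the lemma we prove, by induction on $n$, that for $-1\le m\le i\le n$
$$(2)\qquad \|Z_{mn}-Y_m\|\le(1-c_{mn})r,\qquad \|Z_{mn}-X_i\|\le c_{mn}r+\theta(\Lambda_i-\Lambda_m).$$

For $m=-1$, the only case which is not immediate is the second inequality with $i\ge0$. There
$$\|y_0-f(x_i)\|\le\|y_0-y_i\|+\|y_i-f(y_i)\|+\|y_i-x_i\|\le\theta(\Lambda_i+1)+r.$$

For $m\ge0$, apply (2) to the indices $\varphi(m)\le\varphi(i)\le\varphi(n)<n$ and take expectations. By (1) this gives the two inequalities of the lemma. Since $f$ is nonexpansive, they imply (2) for $m,i,n$. $\Box$

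**Corollary 3.5** *If $\tau_n>\tau_m$ and $\theta>0$, then*
$$a_n\le\theta+\frac{2\rho(m,\theta)}{\sqrt{\pi(\tau_n-\tau_m)}}.$$

**Proof:** Restarting the iteration, we may assume $m=0$. We may also assume $\lambda_n>0$, since $a_n$ does not depend on $\lambda_n$. Lemma 3.4 gives
$$\lambda_na_n=\|x_n-x_{n+1}\|\le2c_{n,n+1}r+\theta\lambda_n.$$
Now use theorem 3.3.1) and take the infimum over $y_0$. $\Box$

A point which is close to a long stretch of the iteration on average can be replaced by an approximate fixed point.

**Lemma 3.6** *Let $v\in C$, $\theta\in(0,1]$, $m\le n$ and $L:=\Lambda_{n+1}-\Lambda_m>0$. Then*
$$\rho(n,\theta)\le\frac1L\sum_{i=m}^n\lambda_i\|x_i-v\|+a_m+\frac1{\theta L}.$$

**Proof:** By Banach's fixed point theorem there is $v'\in C$ with $v'=(1-\theta)f(v')+\theta v$. It satisfies $\|v'-f(v')\|\le\theta$. Put $d_i:=\|x_i-v'\|$. For $i\ge m$ we have
$$\|f(x_i)-v'\|\le(1-\theta)d_i+\theta(\|x_i-v\|+a_m),$$
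and hence
$$\theta\lambda_id_i\le d_i-d_{i+1}+\theta\lambda_i(\|x_i-v\|+a_m).$$
Sum over $m\le i\le n$, and use $d_m\le1$ and $d_i\ge\rho(i,\theta)\ge\rho(n,\theta)$. $\Box$

## 4 Uniform bounds on the Krasnoselski-Mann iteration in superreflexive spaces

**Definition 4.1** *Let $\kappa\ge1$ and $\eta:(0,2]\to(0,1]$. A Banach space $(X,\|\cdot\|)$ is called $(\kappa,\eta)$-convexifiable if it has a norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\kappa\|\cdot\|$ such that*
$$|x|,|y|\le1\ \wedge\ |x-y|\ge\varepsilon\ \to\ \Big|\frac{x+y}2\Big|\le1-\eta(\varepsilon).$$

Recall that $X$ is superreflexive if every Banach space finitely representable in $X$ is reflexive. By Enflo's theorem [8], this holds if and only if $X$ is $(\kappa,\eta)$-convexifiable for some $\kappa,\eta$. Nonexpansivity, diameters and distances will always refer to $\|\cdot\|$.

**General preliminaries:**

Suppose that $\tau_n$ is about $W^2$ and that $y_0$ is a point with $\|y_0-f(y_0)\|\ll1/W$. By lemma 3.4 and $(+)$, any stretch of the iteration of $\Lambda$-length $KW$ can be approached by moving away from the iteration of $y_0$. The length of the admissible move, however, tends to $0$ as $K\to\infty$.

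We use the auxiliary norm only to choose among the admissible directions. It turns out that the directions chosen for long stretches are close, on average, to those chosen for stretches of one fixed length. This gives a gain which does not depend on $K$.

**Proposition 4.2** *Fix $\kappa,\eta$ and $r_*>0$. For each $\nu\in\mathbb N$ let the following be given, where the index $\nu$ is suppressed:*

- *a $(\kappa,\eta)$-convexifiable space $X$ and a closed convex set $C\subseteq X$ with $d(C)\le1$;*
- *a nonexpansive $f:C\to C$, a sequence $(\lambda_k)$ in $[0,1]$ and points $x_0,y_0\in C$;*
- *a power $W$ of $2$ and an index $N$ with $\tau_N\ge2W^2$.*

*Put $r:=\|x_0-y_0\|$ and $\theta:=\|y_0-f(y_0)\|$. Assume that $r\ge r_*$, and that $W\to\infty$ and $\theta W\to0$ as $\nu\to\infty$. Then there is a $\gamma>0$ such that for every $K\ge1$*
$$\rho\Big(N,\frac1{KW}\Big)\le r-\gamma\qquad\text{for infinitely many }\nu.$$

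**Proof:** *Blocks.* Let $m_0$ be least with $\tau_{m_0}\ge W^2$. Then
$$\Lambda_N-\Lambda_{m_0}\ge\tau_N-\tau_{m_0}\ge W^2-\tfrac14.$$
So for every $s$ in $I:=[\Lambda_{m_0},\Lambda_{m_0}+W^2/2)$ there is a unique index $\iota(s)$ with $\Lambda_{\iota(s)}\le s<\Lambda_{\iota(s)+1}$, and $m_0\le\iota(s)<N$.

For $2^k\le W/2$ divide $I$ into half-open intervals of length $2^kW$, which we call $k$-blocks. If $m$ and $n$ are the least and the greatest value of $\iota$ on a $k$-block, then
$$(1)\qquad \tau_m\ge W^2,\qquad \Lambda_n-\Lambda_m\le2^kW+1,\qquad 2^kW\le\Lambda_{n+1}-\Lambda_m\le2^kW+2.$$

*Admissible directions.* For $w\in X$ put
$$h_i(w):=\|x_i-y_i-w\|+\operatorname{dist}(y_i+w,C).$$
This function is convex and $2$-Lipschitz, and $h_i(0)\le r$. For a block $B$ and $t>0$ define the closed convex set
$$D(B,t):=\{e\in X:\ \|e\|\le1,\ \ h_{\iota(s)}(te)\le r-t/2\text{ for all }s\in B\}.$$
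By the convexity of $h_i$,
$$(2)\qquad B\subseteq B'\ \wedge\ t\le t'\ \to\ D(B',t')\subseteq D(B,t).$$

**Claim:** Let $t_k:=\frac12r_*\,\mathcal N(-2^k-1)$. For fixed $k$ and all large $\nu$, every $k$-block $B$ has $D(B,t_k)\ne\emptyset$.

**Proof of Claim:** Let $m,n$ belong to $B$ as in (1), and put $t':=(1-c_{mn})r$. By (1) and $(+)$, we have $t'\ge t_k$ for large $\nu$, uniformly in $B$. Let $w:=z_{mn}-y_m$. Lemma 3.4 gives $\|w\|\le t'$ and, for $m\le i\le n$,
$$h_i(w)\le\|x_i-z_{mn}\|+2\|y_i-y_m\|\le r-t'+3\theta(2^kW+1).$$
As $\theta W\to0$, the right-hand side is at most $r-t'/2$ for large $\nu$. So $w/t'\in D(B,t')\subseteq D(B,t_k)$, which proves the claim.

*Choice of $\gamma$.* Let $e(B,t)$ be the element of least $|\cdot|$-norm in $D(B,t)$, whenever this set is non-empty. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $0<t\le t_k$ let $M(k,t)$ be the limit along $\mathcal U$ of the mean of $|e(B,t)|$ over all $k$-blocks $B$.

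By (2), $M(k,t)\in[0,\kappa]$ is nondecreasing in both arguments. Put
$$M(k):=\lim_{t\to0}M(k,t),\qquad M:=\lim_{k\to\infty}M(k),\qquad \Delta:=\frac1{32}\,\eta\Big(\frac1{16\kappa}\Big),\qquad \delta:=\frac\Delta{96}.$$
Choose $k_0$ with $M(k_0)>M-\delta$. Then choose $t^*\in(0,t_{k_0}]$ with $M(k_0,t^*)<M(k_0)+\delta$. We show that $\gamma:=t^*/16$ is as required.

Let $K\ge1$ be given. Choose $k\ge k_0$ with $K2^{-k}\le t^*/8$. Then choose $0<t\le\min(t^*,t_k)$ with $M(k,t)<M+\delta$. Since $M(k_0,t)\ge M(k_0)$, we have
$$(3)\qquad M(k_0,t^*)-M(k_0,t)<\delta,\qquad M(k,t)-M(k_0,t)<2\delta.$$

*Comparison of directions.* Let $B$ be a $k_0$-block and $B'$ the $k$-block containing it. Put $e:=e(B,t^*)$ and $e':=e(B',t)$. By (2), both vectors lie in $D(B,t)$, and so does their midpoint. Therefore
$$\max(|e|,|e'|)-\Big|\frac{e+e'}2\Big|\le\big(|e|-|e(B,t)|\big)+\big(|e'|-|e(B,t)|\big)=:\Delta_B.$$
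If $\|e-e'\|\ge\frac1{16}$, then $\frac1{32}\le\max(|e|,|e'|)\le\kappa$, and uniform convexity shows that the left-hand side is at least $\Delta$. Since $\|e-e'\|\le2$, in all cases
$$(4)\qquad \|e-e'\|\le\frac1{16}+\frac{2\Delta_B}\Delta.$$

By (3), the mean of $\Delta_B$ over all $k_0$-blocks is below $3\delta$ for all $\nu$ in some set belonging to $\mathcal U$. Consider such a $\nu$. By (4), the mean of $\|e-e'\|$ is at most $\frac18$. Fix a $k$-block $B'$ for which the mean over the $k_0$-blocks $B\subseteq B'$ is at most $\frac18$, and put $w:=t^*e(B',t)$. For $s\in B\subseteq B'$ we have
$$h_{\iota(s)}(w)\le r-\frac{t^*}2+2t^*\|e(B,t^*)-e(B',t)\|.$$
Hence
$$(5)\qquad \frac1{2^kW}\int_{B'}h_{\iota(s)}(w)\,ds\le r-\frac{t^*}4.$$

*Conclusion.* Let $m,n$ belong to $B'$ as in (1). Choose $v\in C$ with
$$\|y_m+w-v\|\le\operatorname{dist}(y_m+w,C)+1/W.$$
For $m\le i\le n$ we get
$$\|x_i-v\|\le h_i(w)+2\|y_i-y_m\|+1/W\le h_i(w)+o(1),$$
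where $o(1)$ refers to $\nu\to\infty$ and is uniform in $i$.

The interval $[\Lambda_m,\Lambda_{n+1})$ has length $L\ge2^kW$ and exceeds $B'$ by a set of length at most $2$. Also $\|x_i-v\|\le1$. So (5) gives
$$\frac1L\sum_{i=m}^n\lambda_i\|x_i-v\|\le r-\frac{t^*}4+o(1).$$
By $(*)$ we have $a_m\le1/W$. Lemma 3.6 now yields
$$\rho\Big(N,\frac1{KW}\Big)\le\rho\Big(n,\frac1{KW}\Big)\le r-\frac{t^*}4+K2^{-k}+o(1)\le r-\frac{t^*}8+o(1).$$
This is at most $r-\gamma$ for all large $\nu$ in a set belonging to $\mathcal U$. $\Box$

**Theorem 4.3** *For all $\kappa,\eta$ and $\varepsilon>0$ there is a number $J_0=J_0(\varepsilon,\kappa,\eta)$ with the following property. Let $X$ be $(\kappa,\eta)$-convexifiable, $C\subseteq X$ non-empty, bounded and convex, and $f:C\to C$ nonexpansive. Let $(\lambda_k)$ be a sequence in $[0,1]$ with $\tau_n\to\infty$, and let $x_0\in C$. Put*
$$b_j:=\max\{\sqrt{\tau_n}\,\|x_n-f(x_n)\|:\ 4^j\le\tau_n<4^{j+1}\}.$$
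*Then*
$$\forall j_0\ge0\ \forall J\ge J_0\ \Big(\frac1J\sum_{j=j_0}^{j_0+J-1}b_j\le\varepsilon\,d(C)\Big).$$
*In particular, $\liminf_{n\to\infty}\sqrt{\tau_n}\,\|x_n-f(x_n)\|=0$.*

**Proof:** The case $d(C)=0$ is trivial. Rescaling and extending $f$ to the closure of $C$, we may assume that $C$ is closed and $d(C)=1$. Then $b_j\le1$ by $(*)$.

Let $n_j$ be least with $\tau_{n_j}\ge4^j$. The increments of $(\tau_n)$ are at most $\frac14$, so
$$(1)\qquad \tau_{n_{j+1}}-\tau_{n_j}\ge2\cdot4^j.$$
For integers $K\ge1$ put $\rho_j(K):=\rho(n_j,2^{-j}/K)$. This is nondecreasing in $K$. The monotonicity of $\rho$ in both arguments also gives
$$(2)\qquad Q\ge2K\ \to\ \rho_j(Q)\ge\rho_{j+1}(K).$$
By lemma 3.1, corollary 3.5 and (1),
$$(3)\qquad b_{j+1}\le2^{j+2}a_{n_{j+1}}\le\frac4K+4\rho_j(K).$$

Suppose that the theorem fails for some $\kappa,\eta,\varepsilon$. Then there are data indexed by $\nu$, and intervals $\mathcal J_\nu$ of integers with lengths $J_\nu\to\infty$, over which the mean of $b_j$ exceeds $\varepsilon$. Delete the first $\lfloor\sqrt{J_\nu}\rfloor$ elements of $\mathcal J_\nu$. Then $\min\mathcal J_\nu\to\infty$, and the mean still exceeds $\varepsilon/2$ for large $\nu$.

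Pass to a subsequence along which, for every $K$, the mean of $\rho_j(K)$ over $\mathcal J_\nu$ converges to some $G(K)$. Replacing $j$ by $j+1$ does not affect limits of such means. So (3) gives
$$G:=\sup_KG(K)\ge\varepsilon/8>0.$$
Choose $K_1<K_2<\dots$ with $G-G(K_i)\le4^{-i-1}G$. For fixed $l\ge1$ consider
$$E_j:=\rho_j(2K_l)-\sum_{i=1}^l2^i\big(\rho_j(2K_l)-\rho_{j+1}(K_i)\big).$$
As $\nu\to\infty$, the mean of $E_j$ over $\mathcal J_\nu$ tends to a limit which is at least $\frac{15}{16}G-\frac14G>G/2$. Hence for each $l$ we can select a $\nu$ and a $j\ge l$ with $E_j\ge G/2$. All terms of the sum are nonnegative by (2), and $\rho_j\le1$. Therefore
$$(4)\qquad \rho_j(2K_l)\ge G/2,\qquad \rho_{j+1}(K_i)\ge\rho_j(2K_l)-2^{-i}\quad(i\le l).$$

Restart the selected iteration at $n_j$, and put $W:=2^j$ and $N:=n_{j+1}-n_j$. Choose $y_0\in C$ with $\|y_0-f(y_0)\|\le1/(2K_lW)$ such that its distance $r$ from the new starting point satisfies
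$$\rho_j(2K_l)\le r\le\rho_j(2K_l)+1/l.$$
By (1) and (4), these data, now indexed by $l$, satisfy the assumptions of proposition 4.2 with $r_*=G/2$. Let $\gamma$ be as provided there. Fix $i$ with $2^{-i}<\gamma/2$ and put $K:=2K_i$. For the restarted iteration and all large $l$, (4) gives
$$\rho\Big(N,\frac1{KW}\Big)=\rho_{j+1}(K_i)\ge r-\frac1l-2^{-i}>r-\gamma.$$
This contradicts proposition 4.2. $\Box$

For the converse we need the following result.

**Theorem 4.4 (Brunel-Sucheston [5]; see also [14])** *Let $Y$ be a non-reflexive Banach space. Then there is a Banach space $E$, finitely representable in $Y$, with a basis $(e_i)$ such that for all finitely supported $(\alpha_i)$:*

1) $\|\sum\alpha_ie_{k_i}\|=\|\sum\alpha_ie_i\|$ *whenever $k_1<k_2<\dots$;*

2) *replacing two neighbouring coefficients $\alpha_k,\alpha_{k+1}$ by $\alpha_k+\alpha_{k+1},\,0$ does not increase $\|\sum\alpha_ie_i\|$.*

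**Theorem 4.5** *Let $X$ be a Banach space. Let the suprema below range over all Krasnoselski iterations of nonexpansive selfmappings of convex sets $C\subseteq X$ with $d(C)\le1$. The following are equivalent:*

1) *$X$ is superreflexive;*

2) $\sup\sum_{n\le N}a_n^2=o(\ln N)$ *as $N\to\infty$;*

3) $\sup\min_{1\le n\le N}\sqrt n\,a_n\to0$ *as $N\to\infty$;*

4) $\sup\min_{1\le n\le N}\sqrt n\,a_n<\frac12$ *for some $N$.*

**Proof:** 1) $\to$ 2): Here $\tau_n=n/4$. For $4^{j+1}\le n<4^{j+2}$ we have $a_n^2\le4b_j^2/n$, so the sum of $a_n^2$ over this range is at most $7b_j^2\le7b_j$. Now apply theorem 4.3.

2) $\to$ 3) holds because $\sum_{n=1}^N1/n\ge\ln N$, and 3) $\to$ 4) is trivial.

4) $\to$ 1): Assume that $X$ is not superreflexive. Then a space $E$ as in theorem 4.4 is finitely representable in $X$. Normalize its basis so that $\|e_1-e_2\|=1$.

Fix $N$ and put $m:=N+2$. Let $E_m$ be the span and $\Sigma$ the convex hull of $e_1,\dots,e_m$. Then $d(\Sigma)=1$. Define a linear map $T$ on $E_m$ by $Te_i:=e_{i+1}$ for $i<m$ and $Te_m:=e_m$. It maps $\Sigma$ into itself, and $\|T\|\le1$ by the two properties of the basis.

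For $1\le n\le N$, the Krasnoselski iteration of $T$ starting from $e_1$ satisfies
$$x_n-Tx_n=\sum_{i=0}^{n+1}(p_i-p_{i-1})e_{i+1},\qquad p_i:=2^{-n}\binom ni,\qquad p_{-1}=p_{n+1}=0.$$
Merge the coefficients with $i\le\lfloor n/2\rfloor$ into one, and the remaining coefficients into another. This gives
$$\|x_n-Tx_n\|\ge p_{\lfloor n/2\rfloor}\|e_1-e_2\|\ge\frac1{2\sqrt n}.$$

For $\delta\in(0,1)$ choose a linear $U:E_m\to X$ with $(1-\delta)\|v\|\le\|Uv\|\le\|v\|$. Then
$$f(Uv):=U\big((1-\delta)Tv+\delta e_1\big)$$
defines a nonexpansive selfmapping of $U\Sigma$, and $d(U\Sigma)\le1$. As $\delta\to0$, the numbers $a_1,\dots,a_N$ for $f$ and $Ue_1$ tend to those for $T$ and $e_1$. So the supremum in 4) is at least $\frac12$ for every $N$. $\Box$

## 5 The Krasnoselski iteration for norms close to the Hilbert norm

A uniform bound cannot hold at each single $n$, even in the Euclidean plane: the rotation by the angle $1/\sqrt n$, started on the unit circle, has $\sqrt n\,a_n\approx e^{-1/8}$. We now show that the exceptional scales permitted by theorem 4.3 can recur infinitely often for one fixed iteration.

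**Theorem 5.1** *For every $\varepsilon>0$ there are a norm $\|\cdot\|$ on $\ell_2$ with*
$$\|\cdot\|_2\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_2,$$
*a $\|\cdot\|$-nonexpansive mapping $f:\ell_2\to\ell_2$ with $f(0)=0$, and a point $x_0$ with $\|x_0\|_2=1$, such that the Krasnoselski iteration satisfies*
$$\limsup_{n\to\infty}\sqrt n\,\|x_n-f(x_n)\|\ge\frac\varepsilon{208}.$$

Since $f$ maps every $\|\cdot\|$-ball around $0$ into itself, this is also an example on a bounded closed convex set.

**Construction of the mapping:**

We identify $\ell_2$ with the real Hilbert space of pairs $x=(u,z)$, where $u=(u_k)_{k\ge1}$ is real, $z=(z_k)_{k\ge1}$ is complex, and both are square summable. Put $u_0:=0$ and
$$\beta:=\frac\varepsilon{52},\qquad \mu_0:=2^{-10},\qquad \mu_{k+1}:=\mu_k^4,\qquad \alpha_k:=\mu_k^2.$$
Define
$$F(u)_k:=\sqrt{(1-\mu_k)u_k^2+\mu_{k-1}u_{k-1}^2},$$
$$f(u,z):=\Big(F(u),\ \big((1-\mu_{k+1})e^{i\alpha_k}z_k+\beta\mu_ku_k\big)_{k\ge1}\Big).$$
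Note that $\|F(u)\|_2=\|u\|_2$.

Under iteration, the mass of $u$ passes through the coordinates $k=1,2,\dots$ ever more slowly. While it is at $k$, it sets off a rotation in the coordinate $z_k$. Each rotation dies out on the time scale on which the next one is set off, which is what keeps the norm defined below bounded.

**Proof of theorem 5.1:**

*A decay estimate.* Let $u(0)\ge0$ and $\|u(0)\|_2\le1$. Let $u(t)$ be either $F^t(u(0))$ or the $t$-th Krasnoselski iterate of $F$. In both cases $0\le u_k(t)\le1$. Fix $k$ and put
$$w_j:=\sum_{i=j}^k\frac{\mu_k}{\mu_i}\in[1,2]\quad(1\le j\le k),\qquad V(u):=\sum_{j=1}^kw_ju_j^2.$$
Then
$$V(F(u))=V(u)-\mu_k\sum_{j=1}^ku_j^2\le(1-\mu_k/2)V(u).$$
Since $V$ is convex, in both cases $V(u(t+1))\le(1-\mu_k/4)V(u(t))$. Using $\sum_{t\ge0}\mu e^{-\mu t/c}\le c+\mu$, we obtain
$$(1)\qquad u_k(t)\le\sqrt2\,e^{-\mu_kt/8},\qquad \sum_{t\ge0}\mu_ku_k(t)\le13.$$

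*The norm.* On pairs of nonnegative sequences define
$$g(u,\zeta):=\Big(F(u),\ \big((1-\mu_{k+1})\zeta_k+\beta\mu_ku_k\big)_{k\ge1}\Big).$$
With respect to the coordinatewise order, $g$ is monotone, subadditive and positively homogeneous, and so are its iterates. In this proof, $|x|$ denotes the coordinatewise modulus. The triangle inequality in the plane gives
$$(2)\qquad |f(x)-f(x')|\le g(|x-x'|).$$
Put
$$\|x\|:=\sup_{n\ge0}\|g^n(|x|)\|_2.$$
Once we know that this is finite, it is a norm with $\|x\|\ge\|x\|_2$, and $f$ is nonexpansive for it by (2).

Let $\|x\|_2\le1$, $|x|=(u,\zeta)$ and $u(t):=F^t(u)$. Then
$$g^n(|x|)=\Big(u(n),\ \big((1-\mu_{k+1})^n\zeta_k+\beta\sigma_k\big)_{k\ge1}\Big),\qquad \sigma_k:=\sum_{t<n}(1-\mu_{k+1})^{n-1-t}\mu_ku_k(t).$$
Clearly $\sigma_k\le n\mu_k$. By (1) and $\mu_{k+1}\le\mu_k/16$ we also have
$$\sigma_k\le e^{-(n-1)\mu_{k+1}}\sqrt2\sum_{t\ge0}\mu_ke^{-\mu_kt/16}\le25\,e^{-n\mu_{k+1}}.$$
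Let $k^*$ be the greatest $k\ge1$ with $n\mu_k\ge1$, or $0$ if there is none. Using the first bound for $k>k^*$ and the second for $k\le k^*$, we get
$$\sum_k\sigma_k\le2+25+25\sum_{i\ge0}e^{-2^i}\le52.$$
Hence $\|g^n(|x|)\|_2\le1+52\beta=1+\varepsilon$, as required.

*The mass of $u$ is not lost.* Let $x_0$ have $u_1=1$ and all other coordinates $0$. Write $x_t=(u(t),z(t))$ for the Krasnoselski iterates, and put $d_k(t):=u_k(t+1)-u_k(t)$. Then
$$(3)\qquad u_k(t+1)^2-u_k(t)^2=\tfrac12\mu_{k-1}u_{k-1}(t)^2-\tfrac12\mu_ku_k(t)^2-d_k(t)^2.$$
From the definition of $F$,
$$-\tfrac12\mu_ku_k(t)\le d_k(t)\le\tfrac12\sqrt{\mu_{k-1}}.$$
By (1), the total decrease of $t\mapsto u_k(t)$ is therefore at most $13/2$. Its total increase is no larger, since $u_k(t)\to0$. As $|d_k(t)|\le\frac12\sqrt{\mu_{k-1}}$, it follows that
$$\sum_{k\ge1}\sum_{t\ge0}d_k(t)^2\le\frac{13}2\sum_{k\ge1}\sqrt{\mu_{k-1}}\le\frac{13}{32}<\frac12.$$
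Summing (3) over all $t$ and over the first $k$ coordinates gives
$$\frac12\sum_{t\ge0}\mu_ku_k(t)^2=1-\sum_{j\le k}\sum_{t\ge0}d_j(t)^2\ge\frac12.$$
Since $u_k(t)\le1$, we conclude that
$$(4)\qquad \sum_{t\ge0}\mu_ku_k(t)\ge1\qquad\text{for all }k\ge1.$$

*The rotations.* Put
$$\omega_k:=\tfrac12\big(1+(1-\alpha_k^2)e^{i\alpha_k}\big),\qquad N_k:=\alpha_k^{-2}=1/\mu_{k+1}\in\mathbb N.$$
We have $z_k(t+1)=\omega_kz_k(t)+\frac\beta2\mu_ku_k(t)$, and so
$$(5)\qquad z_k(N_k)=\frac\beta2\,\omega_k^{N_k-1}\sum_{t<N_k}\omega_k^{-t}\mu_ku_k(t).$$
From $\omega_k=1+\frac i2\alpha_k-\frac34\alpha_k^2+O(\alpha_k^3)$ we get
$$(6)\qquad |\omega_k|^{N_k}\to e^{-5/8}>\tfrac12,\qquad \frac{2|1-\omega_k|}{\alpha_k}\to1\qquad(k\to\infty).$$
For large $k$ and $t<N_k$ this implies $|\omega_k^{-t}-1|\le2t\alpha_k$. By (1), the sum in (5) therefore differs from the sum in (4) by at most
$$2\alpha_k\sum_{t\ge0}t\mu_ku_k(t)+\sum_{t\ge N_k}\mu_ku_k(t)=O(\alpha_k/\mu_k)+O(e^{-\mu_kN_k/8})=o(1).$$
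Hence $\liminf_k|z_k(N_k)|\ge\beta/4$.

The $z_k$-coordinate of $f(x_t)-x_t$ is $2(\omega_k-1)z_k(t)+\beta\mu_ku_k(t)$. At $t=N_k$ the second term is $o(\alpha_k)$ by (1). Since $\sqrt{N_k}=1/\alpha_k$, (6) yields
$$\liminf_{k\to\infty}\sqrt{N_k}\,\|x_{N_k}-f(x_{N_k})\|\ge\frac\beta4=\frac\varepsilon{208}.\qquad\Box$$

**Remark 5.2** No linear example exists. Let $T$ be a linear contraction of a reflexive space and put $S:=(I+T)/2$. Applying $(*)$ to the unit ball gives $\|(I-T)S^n\|=O(1/\sqrt n)$, and hence $\|(I-T)^2S^n\|=O(1/n)$. So the uniformly bounded operators $\sqrt n\,(I-T)S^n$ tend to zero pointwise on $\ker(I-T)+\operatorname{ran}(I-T)$. This subspace is dense by the mean ergodic theorem, so they tend to zero at every point.

## 6 Evaluation of the results

We asked whether an equivalent uniformly convex norm has any effect on the iteration of a mapping which is nonexpansive only for the original norm.

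**Positive results:** In a superreflexive space, for bounded $C$ and $\tau_n\to\infty$, the general bound $(*)$ can be improved by any constant factor on all but an arbitrarily small proportion of the scales $4^j\le\tau_n<4^{j+1}$, in every sufficiently long run of them (theorem 4.3). The required length of the run does not depend on $f$, $x_0$ or $(\lambda_k)$. As with the bounds in [13], the set $C$ enters only through its diameter. The space enters only through $\kappa$ and $\eta$.

**Negative results:** The uniform improvement fails in every non-superreflexive space, already for affine mappings of finite-dimensional simplices (theorem 4.5). In superreflexive spaces it cannot be strengthened to hold on all sufficiently large scales (theorem 5.1). In particular, the Hilbert space estimate $a_n=o(1/\sqrt n)$ is not stable under arbitrarily small changes of the norm.

**What is not proved:** We give no explicit value for $J_0(\varepsilon,\kappa,\eta)$. Its existence rests on the convergence of the bounded monotone families $M(k,t)$, $M(k)$ and $G(K)$. This is the principle whose quantitative content is discussed in [13], so the proof is a natural candidate for an analysis of that kind. We also do not know whether reflexivity alone implies the non-uniform statement $\liminf\sqrt n\,a_n=0$.

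## References

[1] Baillon, J.-B., Bruck, R.E., The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and applications of nonlinear operators of accretive and monotone type, Lecture Notes in Pure and Appl. Math. **178**, pp. 51-81, Dekker, New York (1996).

[2] Birkhoff, G., The mean ergodic theorem. Duke Math. J. **5**, pp. 19-20 (1939).

[3] Borwein, J., Reich, S., Shafrir, I., Krasnoselski-Mann iterations in normed spaces. Canad. Math. Bull. **35**, pp. 21-28 (1992).

[4] Bravo, M., Cominetti, R., Sharp convergence rates for averaged nonexpansive maps. Israel J. Math. **227**, pp. 163-188 (2018).

[5] Brunel, A., Sucheston, L., On J-convexity and some ergodic super-properties of Banach spaces. Trans. Amer. Math. Soc. **204**, pp. 79-90 (1975).

[6] Cominetti, R., Soto, J.A., Vaisman, J., On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, pp. 757-772 (2014). Numbering as in arXiv:1206.4195.

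[7] Elton, J., Lin, P.-K., Odell, E., Szarek, S., Remarks on the fixed point problem for nonexpansive maps. Contemp. Math. **18**, pp. 87-120 (1983).

[8] Enflo, P., Banach spaces which can be given an equivalent uniformly convex norm. Israel J. Math. **13**, pp. 281-288 (1972).

[9] Genel, A., Lindenstrauss, J., An example concerning fixed points. Israel J. Math. **22**, pp. 81-86 (1975).

[10] Groetsch, C.W., A note on segmenting Mann iterates. J. Math. Anal. Appl. **40**, pp. 369-372 (1972).

[11] Hytönen, T., Naor, A., Heat flow and quantitative differentiation. J. Eur. Math. Soc. **21**, pp. 3415-3466 (2019).

[12] Ishikawa, S., Fixed points and iterations of a nonexpansive mapping in a Banach space. Proc. Amer. Math. Soc. **59**, pp. 65-71 (1976).

[13] Kohlenbach, U., Effective uniform bounds on the Krasnoselski-Mann iteration. BRICS Report RS-00-9, University of Aarhus (2000).

[14] Ostrovskii, M.I., Randrianantoanina, B., A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces. J. Funct. Anal. **273**, pp. 598-651 (2017).

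[15] Xu, Q., Vector-valued Littlewood-Paley-Stein theory for semigroups II. arXiv:1803.05107 (2018).
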